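# The Worst-Case Length of the Homotopy Path for Gaussian Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Homotopy method solves $\min\|x\|_1$ subject to $y=Ax$ by following a polygonal path, one segment per step. On random problems the path is observed to be short, while for specially built matrices it is exponentially long. We ask how long it can be when the $d\times n$ matrix $A$ is Gaussian and $y$ is chosen with full knowledge of $A$.

We prove that, with high probability, the path has at most $\exp(Cd^{1/3}\log d\log n)$ segments for all $y$ simultaneously. If $d\ge Ck\log n$ and $y$ has a $k$-sparse representation, $d$ can be replaced by $2k$ in this bound. The exponent $1/3$ is sharp. When $d^2\le n\le d^{O(1)}$, some sparse signal requires $\exp(cd^{1/3}/\log^2d)$ steps, with high probability.

As a consequence, there are block-diagonal matrices on which Homotopy stops within $n^{1+o(1)}$ steps for every input, and which recover randomly supported signals up to the Gaussian $\ell_1$ phase transition.

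**Key Words and Phrases:** LASSO. LARS. Homotopy Methods. Basis Pursuit. Regularization Path. Subexponential Complexity. Gaussian Matrices.

## 1 Introduction

Let $A$ be a $d\times n$ matrix with $d\le n$. The Homotopy algorithm [13, 5] solves

$$(P_1)\qquad \min_x\|x\|_1\ \text{ subject to }\ y=Ax$$

by tracking the minimizer $x_\lambda$ of

$$(D_\lambda)\qquad \min_x\ \|y-Ax\|_2^2/2+\lambda\|x\|_1$$

as $\lambda$ decreases to zero. A step ends whenever the sign pattern of $x_\lambda$ changes.

Donoho and Tsaig [4] showed that sufficiently sparse problems are solved in as many steps as the solution has nonzeros. They also reported that about $d$ steps sufficed on random instances that were not sparse enough for this. From these findings they drew two practical lessons. Homotopy can be run without knowing in advance that the solution is sparse, and it can serve as a decoder with a fixed computational budget.

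### 1.1 One Matrix, Many Right-Hand Sides

In both uses a single matrix is applied to many inputs, over which the designer has little control. A guarantee therefore has to cover all $y$ at once.

**Definition 1** *The* path length *$N(A,y)$ is the number of sign patterns that $x_\lambda$ takes on intervals of positive length.*

We identify the path length with the number of steps; ties are discussed in Section 2. Counting sign patterns gives $N(A,y)\le\exp(O(d\log(2n/d)))$, and exponential growth does occur for some matrices [10]. Average-case and smoothed analyses fix $y$ before the matrix is drawn, so they do not control $\max_yN(A,y)$. We know of no earlier subexponential bound on this maximum for a random ensemble.

### 1.2 Main Results

We call $A$ *Gaussian* if its entries are iid $N(0,1)$. Multiplying $A$ by a scalar does not change the path length. The letters $C,c$ denote positive constants, absolute unless stated otherwise.

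**Theorem 1** *Let $A$ be Gaussian with $2\le d\le n$. With probability at least $1-1/n$,*

$$\max_{y\in\mathbf R^d}N(A,y)\le\exp\big(C\,d^{1/3}\log d\,\log n\big).$$

For sparse solutions, the sparsity takes the place of the dimension.

**Theorem 2** *Let $A$ be Gaussian with $k\ge1$, $n\ge2$ and $Ck\log n\le d\le n$. With probability at least $1-1/n$, Homotopy recovers every $k$-sparse $\alpha_0$ from $A\alpha_0$, and*

$$N(A,A\alpha_0)\le\exp\big(C\,k^{1/3}\log(2k)\log n\big).$$

The power $1/3$ cannot be lowered in either theorem.

**Theorem 3** *Fix $\beta\ge2$, and let $A$ be Gaussian with $d^2\le n\le d^\beta$. With probability tending to one as $d\to\infty$, some $\alpha_0$ with at most $2d/\log^2d$ nonzeros satisfies*

$$N(A,A\alpha_0)\ge2^{\lfloor d^{1/3}/\log^2d\rfloor}.$$

In this range of $n$ we therefore have, with high probability,

$$\max_yN(A,y)=\exp\big(d^{1/3+o(1)}\big).$$

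The exponent has a simple origin. One can build a path of length $2^\ell$ from $\ell$ columns by tuning about $\ell^2$ partial covariances, each to about $\ell$ digits. These covariances depend on which other columns are active, and the choice of those columns supplies about $d$ digits. The two counts balance at $\ell=d^{1/3}$. Theorem 1 says that no other strategy does substantially better, although $y$ may be specified to unlimited precision.

### 1.3 An Illustration: Decoding on a Fixed Budget

Let $\rho_W(\delta)$ be the weak phase transition for $\ell_1$ minimization with Gaussian matrices [2].

**Corollary 1** *Fix $\delta\in(0,1)$ and $0<\rho<\rho_W(\delta)$. For large $n$ there is a random block-diagonal matrix $A$, with $n$ columns and at most $\delta n$ rows, that has the following properties.*

1. *For every realization of $A$ and every $y$,*
$$N(A,y)\le n\exp\big(C_{\delta,\rho}(\log n)^{1/3}(\log\log n)^2\big)=n^{1+o(1)}.$$
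2. *Take any fixed vector in $\mathbf R^n$, and form $\alpha_0$ by retaining each entry independently with probability $\rho\delta$. Then Homotopy recovers $\alpha_0$ with probability at least $1-1/n$.*

Used as a parity-check matrix, $A$ defines a real code of rate at least $1-\delta$ that corrects the same fraction of randomly placed errors as a dense Gaussian code. The bound on the number of decoding steps holds for every received word. Each step involves a block of size $O(\log n)$.

### 1.4 Relation to Earlier Work

- *Exponential Paths.* Mairal and Yu [10] showed that $n$ columns can produce $(3^n+1)/2$ segments. Our Lemma 7 follows their idea of adding a variable that makes the path retrace itself.

- *Fixed Right-Hand Sides.* Li and Singer [8] proved a polynomial bound for randomly perturbed overdetermined matrices, and Sharma [14, Theorem 5.9] gave a polynomial bound in expectation. Both fix $y$ independently of the perturbation.

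- *Subexponential Pivoting.* Kalai [7] and Matoušek, Sharir and Welzl [11] obtained subexponential bounds for linear programming by randomizing the pivot rule. Here the rule is deterministic, and the randomness is spent once, on the matrix.

- *Techniques.* Fixing variables that are large at the current scale goes back to Tardos [15]. Our condition on the matrix is an uncertainty principle in the spirit of Donoho and Huo [3], with an exceptional subspace allowed. Using discrete choices to hit an exponentially small target is familiar from random subset sums [9].

### 1.5 Contents

Section 2 describes the path. Section 3 establishes the properties of Gaussian matrices that we need. Sections 4, 5 and 6 prove Theorems 1, 2 and 3. Section 7 proves Corollary 1, and Section 8 concludes.

## 2 The Homotopy Path

Unmarked norms are Euclidean or operator norms. Write $B=[A\ \ {-A}]$, and call its columns $b_j$ the *signed columns*. The sets of signed columns used below never contain both signs of one column. For $|I|\le d$, let $P_I^\perp$ project onto the orthogonal complement of the range of $B_I$, and put $u_I=B_I(B_I^TB_I)^{-1}\mathbf 1$.

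Almost surely, any $d$ columns of $A$ are independent, and $b_j^Tu_I\ne1$ whenever $j\notin I$. The solution $x_\lambda$ is then unique and continuous, with at most $d$ nonzeros [16].

Put $t=1/\lambda$, and let $x\ge0$ list the positive and negative parts of $x_\lambda/\lambda$. The optimality conditions are

$$u=ty-Bx,\qquad s=\mathbf 1-B^Tu\ge0,\qquad x_js_j=0.$$

In particular, $u$ is the Euclidean projection of $ty$ onto $\{u:\|A^Tu\|_\infty\le1\}$. We call $s$ the vector of *slacks*.

A given support $I$ occurs on an interval of values of $t$, and on it $u=u_I+tP_I^\perp y$. If the interval has positive length, choose an interior point and call the corresponding $(t,u,x,s)$ a *state*. There are $N(A,y)$ states, and their supports are distinct. For $j\notin I$ the slack is affine in $t$, nonnegative, and not identically zero. Hence every state satisfies

$$x_j+s_j>0\quad\text{for all }j.\tag{2.1}$$

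For exceptional $y$, several indices may change at one breakpoint. Such ties can be broken by perturbing $y$, and Theorem 1 applies to the perturbed vector as well.

**Definition 2** *A pair $(I,H)$ of disjoint sets of signed columns is a* frame *for a family of states if $I\subseteq\operatorname{supp}x\subseteq I\cup H$ for every state in the family.*

Thus $H$ contains the columns whose status is undecided. For a frame we write

$$e=d-|I|,\qquad h=|H|,\qquad X=P_I^\perp B_H,\qquad M=X^TX.$$

Every state in the family has $u=u_I+tP_I^\perp y-Xx_H$. It follows that

$$s_H=Mx_H+q_0-tq_1,\tag{2.2}$$

where $q_0=\mathbf 1-B_H^Tu_I$ and $q_1=X^Ty$ are the same throughout the family.

We will repeatedly split families so that $H$ shrinks. The following observation does the splitting.

**Lemma 1** *Suppose finitely many vectors in $\mathbf R^m$ lie within $\ell_\infty$ distance $\omega$ of an affine subspace of dimension $\rho$. They can be split into at most $(m+1)^\rho$ classes, each with a set of* flagged *coordinates. Every vector in a class is positive on the flagged coordinates and at most $2\omega$ on the others.*

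**Proof.** Choose an approximant $v$ in the subspace for each vector, and classify by the flagged set $\{j:v_j>\omega\}$. After the threshold is raised slightly, these sets correspond to regions of an arrangement of at most $m$ hyperplanes in dimension $\rho$. □

When Lemma 1 is applied to states, a flagged $x_j$ lets us move $j$ from $H$ to $I$. A flagged $s_j$ lets us delete $j$ from $H$.

## 3 Uncertainty Principles for Gaussian Matrices

Theorem 1 is trivial for bounded $d$, so we take $d$ large. Set

$$r=\lceil d^{1/3}\rceil,\qquad K=n^{C_0r},$$

where $C_0$ is a large absolute constant. There are $n^{O(d)}$ ways to choose a bounded number of sets of at most $2d$ signed columns. Since $K^{-r^2}\le n^{-C_0d}$, events of probability $K^{-cr^2}$ survive a union bound over these choices. In this section, $O(\cdot)$ does not depend on $C_0$.

### 3.1 Conditioning

**Lemma 2** *With probability at least $1-1/(2n)$, the following hold.*

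*(a) $\|A\|\le n^2$, and $\|A^Tu\|_\infty\le1$ implies $\|u\|\le n^5$.*

*(b) Every submatrix of at most $d$ columns has least singular value at least $n^{-C_0d}$.*

*(c) For every $u$, fewer than $d+r^2$ signed columns satisfy $|1-b_j^Tu|\le1/K$, and at most $d$ satisfy $|1-b_j^Tu|\le n^{-C_0d}$.*

*(d) If $|I|+|H|\le d+r$, there is a subspace $V\subseteq\mathbf R^H$ of dimension at most $2r$ with $\operatorname{dist}(z,V)\le K\|P_I^\perp B_Hz\|$ for all $z$.*

**Proof.** The bound on $\|A\|$ follows from Markov's inequality. If a $d\times d$ Gaussian matrix has a singular value below $\omega$, then some column is within $\sqrt d\,\omega$ of the span of the others. This has probability at most $d^{3/2}\omega$. Taking $\omega=n^{-4}$ for the first $d$ columns gives (a). Taking $\omega=n^{-C_0d}$ and a union bound gives (b).

For (c), let $|U|=d+\nu$. The row space of $B_U$ is distributed as the kernel of a $\nu\times|U|$ Gaussian matrix $\Gamma$, and $\|\Gamma\|\le n^2$ except with probability $e^{-n^2}$. If $\|\mathbf 1-B_U^Tu\|_\infty\le\omega$, then $\|\Gamma\mathbf 1\|\le n^3\omega$, which has probability at most $(n^3\omega)^\nu$. Use $(\nu,\omega)=(r^2,1/K)$ and $(\nu,\omega)=(1,n^{-C_0d})$.

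For (d), put $U=I\cup H$, and suppose $\|B_Uz\|\le\|z\|/K$ on a subspace of dimension $2r$. By choosing a minor of maximal size, we find a basis of this subspace that equals the identity on $2r$ coordinates and has entries in $[-1,1]$. Each of these $2r$ columns is then within $\sqrt n/K$ of the span of the remaining columns, which number at most $d-r$. This has probability at most $(\sqrt n/K)^{2r^2}$, so we may assume that it never happens.

A subspace on which $\|P_I^\perp B_Hz\|\le\|z\|/K$ lifts to one of the kind just excluded, by adjoining least-squares coefficients on $I$. We may therefore take $V$ to be the span of the right singular vectors of $P_I^\perp B_H$ with singular value below $1/K$. □

### 3.2 Sparse Near-Solutions

We next show that sparse approximate solutions of certain linear systems stay close to a subspace of low dimension. The distance must be bounded however large the solutions are, so we count lattice points at all scales.

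**Lemma 3** *Let $R\ge1$, and let $\mathcal Z_0\subset\mathbf R^h$ have at most $(Rg)^a$ points in every ball of radius $g\ge1$. Let $\mathcal Z$ be a random subset of $\mathcal Z_0$ such that*

$$P(z_1,\dots,z_\rho\in\mathcal Z)\le\prod_{l=1}^\rho(R/g_l)^p\tag{3.1}$$

*for all linearly independent $z_1,\dots,z_\rho\in\mathcal Z_0$, where $g_l$ is the distance from $z_l$ to the span of its predecessors. If $p\ge a+\rho+1$, then $\mathcal Z$ lies within distance $K$ of a subspace of dimension at most $\rho$, except with probability*

$$\big[\,2(6\rho R^2)^pK^{-(p-a-\rho)}\big]^\rho .$$

**Proof.** If the conclusion fails, then by compactness it fails for a finite subset of $\mathcal Z$. Choose $z_1,\dots,z_\rho$ from that subset greedily, maximizing $g_l$ each time. Every $g_l$ exceeds $K$. Let $G_l$ be the power of two in $[g_l,2g_l)$.

We count the possible sequences with given $G_1,\dots,G_\rho$. By greediness, the component of $z_l$ along the $i$-th Gram–Schmidt direction has size at most $G_i$ for $i<l$. Rounding these components to integers places $z_l$ in one of at most $\prod_{i<l}3G_i$ balls of radius $\rho G_l$. So there are at most $\prod_l(3G_l)^\rho(R\rho G_l)^a$ sequences.

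Each sequence lies in $\mathcal Z$ with probability at most $\prod_l(2R/G_l)^p$. Multiply the two bounds, and sum over powers of two $G_l>K$. □

**Lemma 4** *With probability at least $1-1/(2n)$, the following hold.*

*(a) Let $|I|+|H|\le2d$ and $w=\lfloor\min(e,h)/10\rfloor\ge r$. Consider all $z\in\mathbf Z^H$ that are supported on some set $E$ of size $3w$ with $\|(Mz)_{H\setminus E}\|\le n^6$. These vectors lie within distance $K$ of one subspace of dimension at most $r$.*

*(b) Let $|U|=d+\nu$ with $r<\nu\le r^2$. Consider all $z\in\mathbf Z^U$ that are constant outside some set of $\nu-r-1$ coordinates and are within distance $n$ of the row space of $B_U$. These vectors lie within distance $K$ of one subspace of dimension at most $r$.*

**Proof.** (a) We apply Lemma 3 to the $3w$-sparse integer vectors, with $a=3w$, $p=6w$, $\rho=r$ and $R=n^7$. The counting hypothesis is immediate, so it remains to check (3.1).

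Given $B_I$, we may regard $X$ as an $e\times h$ Gaussian matrix. Let $v_l$ be the Gram–Schmidt basis of the $z_l$. Let $\phi_l$ be the Gram–Schmidt basis of the vectors $Xv_l$, and let $\beta_l$ be the corresponding lengths.

Condition on $Xv_i$ and $X^T\phi_i$ for $i<l$. This determines $Mz_i$ for $i<l$. The compression of $X$ to the orthogonal complements of these $v_i$ and $\phi_i$ remains Gaussian. Hence $\beta_l$ has the $\chi$ distribution with $e-l+1$ degrees of freedom, and

$$Mz_l=(\text{a known vector})+g_l\beta_lX^T\phi_l .$$

Given $Xv_l$ as well, $X^T\phi_l$ is standard Gaussian on the orthogonal complement of $v_1,\dots,v_l$. The vectors in this complement that vanish on $E$ form a space of dimension at least $h-3w-r\ge p$. The conditional probability that $\|(Mz_l)_{H\setminus E}\|\le n^6$ is therefore at most $(n^6/g_l)^p\,\mathbf E\beta_l^{-p}$.

Since $p$ is even and less than $e-l+1$, we have $\mathbf E\beta_l^{-p}\le1$. A union bound over $E$ gives (3.1). The failure probability in Lemma 3 is then at most $[n^{O(w)}K^{-2w}]^r\le K^{-r^2}$.

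(b) Represent the row space as $\ker\Gamma$, as in Lemma 2. When $\|\Gamma\|\le n^2$, the vectors in question satisfy $\|\Gamma z\|\le n^3$. This condition obeys (3.1) with $p=\nu$ and $R=n^3$, and the counting hypothesis holds with $a=\nu-r$. With $\rho=\lfloor r/2\rfloor$, the failure probability is at most $[n^{O(r^2)}K^{-r/2}]^\rho\le K^{-r^2/12}$.

A union bound over $I$, $H$ and $U$ completes the proof. □

## 4 Subdividing the Path

We now fix a matrix satisfying Lemmas 2 and 4, and an arbitrary $y$. The rest of the argument is deterministic. Constants may now depend on $C_0$, so that $K^{O(1)}=n^{O(r)}$.

**Definition 3** *A frame is* narrow *if $|I|+|H|\le d+r$, and* wide *otherwise. A family with a frame is* regular *if $|I|+|H|\le2d$ and one of two conditions holds. Either the frame is narrow, or there is a number $\mu\in[n^{-O(d)},1]$ such that every state satisfies*

$$\max_{j\in H}x_j\le n^{O(d)},\qquad \max_{j\in H}s_j\le8K\mu,\qquad \#\{j\in I\cup H:s_j<\mu\}\le d+r.\tag{4.1}$$

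Regularity is preserved, with the same constants, when we pass to a subfamily, move indices from $H$ to $I$, or delete indices from $H$.

### 4.1 The Initial Subdivision

**Lemma 5** *The states can be split into $n^{O(r)}$ regular families.*

**Proof.** We split three times.

*Localizing $u$.* Take two states with $t<t'$, and put $\Delta=u'-u$. The variational inequalities for the two projections give

$$t\langle y,\Delta\rangle\le\langle u,\Delta\rangle\le\langle u',\Delta\rangle\le t'\langle y,\Delta\rangle .$$

Thus $\langle y,\Delta\rangle\ge0$, and so $\langle u,\Delta\rangle\ge0$. Equivalently,

$$\|u'-u\|^2\le\|u'\|^2-\|u\|^2.$$

Group the states by $\|u\|^2$, in intervals of length $(n^2K)^{-2}$. By Lemma 2(a) there are $n^{O(r)}$ groups, and within a group each slack varies by at most $1/K$. Fix one state in a group, and let $U$ be the set on which its slack is at most $1/K$. Every support in the group lies in $U$, and $|U|<d+r^2$ by Lemma 2(c).

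*Bounding $x$.* By Lemma 2(b), the map $\lambda\mapsto x_\lambda$ is Lipschitz with constant $\Lambda=n^{O(d)}$. Let $\bar x$ list the positive and negative parts of its limit at zero. Then $|x_j-t\bar x_j|\le\Lambda$ for every state.

Group the states by the set $I=\{j:t\bar x_j>\Lambda\}$. These sets are nested, so there are at most $n+1$ of them. With $H=U\setminus I$, the pair $(I,H)$ is a frame, and $x_j\le2\Lambda$ on $H$. If the frame is narrow, we are done.

*Bounding $s$.* Otherwise $|U|=d+\nu$ with $\nu>r$. For each state, let $\mu$ be the $(d+r+1)$-th smallest slack on $U$. By Lemma 2(c), $n^{-C_0d}\le\mu\le1$.

The vector $(s_U-\mathbf 1)/\mu$ lies in the row space of $B_U$. At most $\nu-r-1$ slacks on $U$ exceed $\mu$, so this vector is within $\ell_\infty$ distance 2 of an integer vector covered by Lemma 4(b). Therefore $s_U/\mu$ lies within $2K$ of a fixed subspace of dimension at most $r+1$.

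Apply Lemma 1 and delete the flagged indices. The remaining slacks are at most $4K\mu$. Finally, round $\mu$ down to a power of two, and group by its $O(d\log n)$ possible values. This gives (4.1). □

### 4.2 Deciding a Fraction of the Columns

The next lemma is the main step.

**Lemma 6** *Let a regular family have frame $(I,H)$, and suppose $w=\lfloor\min(e,h)/10\rfloor\ge r$. The family can be split into $n^{O(r)}$ regular families, each with a frame $(I',H')$ as follows.*

1. *If $(I,H)$ is narrow, then $(I',H')$ is narrow and $h'\le h-w$.*
2. *If $(I,H)$ is wide, then either $(I',H')$ is narrow or $e'\le e-w$.*

**Proof.** For each state put $\xi=(x_H,s_H)$, and let $\sigma$ be the $w$-th largest entry of $\xi$. This is positive by (2.1). In the wide case, replace $\sigma$ by $\max(\sigma,9K\mu)$. We may assume that the family has at least two states.

*Step 1: Removing the very large entries.* Among the planar vectors $(1,t)/\sigma$, choose two whose determinant has the largest absolute value. Label their states 1 and 2. By Cramer's rule, every state satisfies

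$$(1,t)/\sigma=c_1(1,t_1)/\sigma_1+c_2(1,t_2)/\sigma_2,\qquad|c_1|,|c_2|\le1.$$

By (2.2), there is a vector $z$ with

$$\xi/\sigma-c_1\xi_1/\sigma_1-c_2\xi_2/\sigma_2=(z,Mz).$$

Outside a set $E$ of $3w$ indices, the entries of $z$ and $Mz$ have size at most 3. Round $z$ to integers on $E$, and replace it by zero elsewhere. Since $\|M\|\le n^4$, the result is covered by Lemma 4(a). Hence all the vectors $\xi/\sigma$ lie within $K^2$ of one subspace of dimension at most $r+2$.

Apply Lemma 1 and update the frame. In each class we obtain a frame $(I',H')$ on which all entries of $\xi/\sigma$ are at most $2K^2$. Write $X'$ and $M'$ for its matrices.

*Step 2: Making the remaining entries nearly constant.* In the narrow case put $\gamma=1$. In the wide case, (4.1) gives $\mu/\sigma\in[n^{-O(d)},1]$. There we group the states so that $\gamma\le\mu/\sigma<2\gamma$ for a common $\gamma$, and we also group by whether $\sigma=9K\mu$.

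Define

$$\hat x=\frac{x_{H'}}\sigma,\qquad\hat s=\frac{s_{H'}}{\gamma\sigma},\qquad T=(\mathrm{Id}+M'/\gamma)^{-1},\qquad\psi=T\hat s-(\mathrm{Id}-T)\hat x .$$

Then $\|\psi\|\le\|\hat s\|+\|\hat x\|\le K^3$. Also $\psi=T(\hat s-M'\hat x/\gamma)$, so by (2.2) the vectors $\psi$ lie in a fixed plane. We can therefore split into $K^{O(1)}$ classes, in each of which $\psi$ varies by at most $K^{-9}/2$.

In such a class fix a reference state, marked by $*$, and write $\Delta$ for differences from it. Complementarity gives

$$\langle\Delta\psi,\Delta\hat s-\Delta\hat x\rangle=\Delta\hat s^TT\Delta\hat s+\Delta\hat x^T(\mathrm{Id}-T)\Delta\hat x+\langle\hat x,\hat s^*\rangle+\langle\hat x^*,\hat s\rangle .$$

The left side is at most $K^{-6}$, and each term on the right is nonnegative. Moreover $T\succeq\gamma(1+n^4)^{-1}\mathrm{Id}$ and $\mathrm{Id}-T\succeq(1+n^4)^{-1}M'$. We conclude that

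$$\|\Delta\hat s\|\le\frac{2n^2}{K^3\sqrt\gamma},\qquad\|X'\Delta\hat x\|\le\frac{2n^2}{K^3},\qquad\langle\hat x,\hat s^*\rangle\le K^{-6}.\tag{4.2}$$

*Step 3: Deciding columns.* There are three cases.

Suppose first that $(I,H)$ is narrow. By (4.2) and Lemma 2(d), the vectors $(\hat x,\hat s)$ lie within $1/4$ of an affine subspace of dimension at most $2r$. Lemma 1 then flags every entry that is at least 1. In any state, the $w$ largest entries of $\xi$ belong to distinct indices, and all these indices have now left $H$.

Suppose next that $(I,H)$ is wide and $\sigma=9K\mu$. Put $J=\{j\in H':s_j^*<\mu\}$. Then $|I'|+|J|\le d+r$ by (4.1), and $\hat s_j^*\ge1$ outside $J$. Since $\gamma\ge1/(18K)$, (4.2) gives $\|\Delta\hat s\|<1$. Every index outside $J$ therefore has positive slack throughout the class. So $(I',J)$ is a narrow frame.

Suppose finally that $(I,H)$ is wide and $\sigma>9K\mu$. By (4.1), the $w$ largest entries of $\xi$ are entries of $x$. With $J$ as before, (4.2) gives

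$$\sum_{j\in H'\setminus J}\hat x_j\le K^{-6},\qquad\text{and hence}\qquad\|X'_J\Delta\hat x_J\|\le3n^2K^{-3}.$$

By Lemma 2(d) for $(I',J)$, the vectors $\hat x$ lie within $1/4$ of an affine subspace of dimension at most $2r$. Lemma 1 moves every index with $\hat x_j\ge1$ into $I'$. Together with Step 1, at least $w$ indices have been added to $I$. □

### 4.3 Proof of Theorem 1

Start from the families of Lemma 5, and apply Lemma 6 recursively until $\min(e,h)<10r$. While a frame stays wide, each round reduces $e$ by a fixed factor. Once it is narrow, we have $e\ge h-r$, so each round reduces $h$ by a fixed factor. The recursion thus has depth $O(\log d)$, and it ends with $n^{O(r\log d)}$ families.

In a final family, each support consists of $I$ and at most $\min(e,h)<10r$ elements of $H$. The supports are distinct, so the family has at most $(n+1)^{10r}$ states. Hence $N(A,y)\le n^{O(r\log d)}$. □

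## 5 Sparse Solutions

We now prove Theorem 2. Let $m=C_1k$, where $C_1$ is a large absolute integer. If $d\ge Ck\log n$, then with probability at least $1-n^{-2}$ the matrix $A/\sqrt d$ has restricted isometry constant at most $1/4$ at order $m$ [6, Theorem 9.2]. By [6, Theorem 6.13], there are then absolute constants $\rho_0<1$ and $\tau$ such that

$$\|v_S\|_1\le\rho_0\|v_{S^c}\|_1+\tau\sqrt{k/d}\,\|Av\|\qquad\text{for all }v\text{ and all }|S|\le k.$$

In particular, every $k$-sparse $\alpha_0$ is the unique solution of $(P_1)$.

Let $y=A\alpha_0$, $S=\operatorname{supp}\alpha_0$ and $v=\alpha_0-x_\lambda$, so that $Av=\lambda u$. Then

$$\lambda\|u\|^2=\langle v,A^Tu\rangle\le\|\alpha_0\|_1-\|x_\lambda\|_1\le\|v_S\|_1-\|v_{S^c}\|_1\le\tau\lambda\sqrt{k/d}\,\|u\|.$$

Thus $\|u\|^2\le\tau^2k/d$, and any $m$ columns satisfy $\|A_J^Tu\|^2\le5\tau^2k/4$. If $C_1>5\tau^2$, fewer than $m$ signed columns have slack at most $1/2$.

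Now put $r=\lceil m^{1/3}\rceil$ and $K=n^{C_0r}$. The first splitting in Lemma 5 gives narrow frames $(\emptyset,U)$ with $|U|\le m\le d$. The narrow case of Lemma 6 uses only the bound $\|A\|\le n^2$, Lemma 2(d) and Lemma 4(a), for sets of at most $m$ columns. Their proofs apply with the new $r$, because the union bounds now have $n^{O(m)}$ terms. The recursion has depth $O(\log m)$, so $N(A,y)\le n^{O(r\log m)}$. □

## 6 Long Paths

To prove Theorem 3, we first construct a small system of the form (2.2) that has a long path. We then find an accurate copy of it inside $A$. Throughout this section,

$$\ell=\lfloor d^{1/3}/\log^2d\rfloor,\qquad m=\lfloor d/\log^2d\rfloor,\qquad\theta=1/d,\qquad\eta=d^{-3\ell}.$$

### 6.1 A Doubling Construction

**Lemma 7** *There are a symmetric $\ell\times\ell$ matrix $M_\circ$ and vectors $q,p$ with $\|M_\circ-\mathrm{Id}\|\le2\theta\ell$, $\|q\|\le2$ and $\|p\|\le1$, such that the system*

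$$s=M_\circ x+\tau q+p,\qquad x,s\ge0,\qquad x^Ts=0,\qquad|\tau|\le1$$

*has $2^\ell$ solutions with distinct supports. Each of them has $\|x\|\le1$ and $\min_j(x_j+s_j)\ge(\theta/8)^\ell$.*

**Proof.** We use induction on the size, starting from the empty system with $\tau=0$. Given a system, define

$$M_\circ'=\begin{pmatrix}1&\theta q^T\\ \theta q&M_\circ\end{pmatrix},\qquad q'=\begin{pmatrix}-1\\-\theta q/2\end{pmatrix},\qquad p'=\begin{pmatrix}0\\ \theta p/8-\theta q/4\end{pmatrix}.$$

Take an old solution $(x,s,\tau)$, and put $\omega=\theta^2q^Tx/8$. The vectors $(x_0,\theta x/8)$ and $(s_0,\theta s/8)$ satisfy the new equation at $\tau'$ provided that

$$x_0-\tau'/2=1/4+\tau/8,\qquad s_0=x_0-\tau'+\omega.$$

One solution has $x_0=0$ and $\tau'=-1/2-\tau/4$. Another has $s_0=0$ and $\tau'=1/2+\tau/4+2\omega$. In both, $x_0+s_0=1/2+\tau/4+\omega\in[1/5,4/5]$. The number of supports doubles, and the stated bounds persist. □

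Let $H$ index the first $\ell$ columns of $A$. For a set $I$ of $m$ other columns and signs $\varepsilon\in\{\pm1\}^I$, put

$$M_I=A_H^TP_I^\perp A_H,\qquad u_\varepsilon=A_I(A_I^TA_I)^{-1}\varepsilon .$$

We seek $I$ and $\varepsilon$ such that

$$\max_{i,j}\big|(M_I-(d-m)M_\circ)_{ij}\big|\le\eta,\tag{6.1}$$

$$\|\mathbf 1-A_H^Tu_\varepsilon-\theta q\|_\infty\le\eta,\qquad\max_{j\notin I\cup H}|a_j^Tu_\varepsilon|\le1/2.\tag{6.2}$$

We condition on $A_H$. With probability tending to one, $\Sigma=A_H^TA_H$ satisfies $\|\Sigma-d\,\mathrm{Id}\|\le3\sqrt{d\ell}$, and we assume this. For a symmetric $M$ in the box defined by (6.1), put $Y=\Sigma-M$. Then $\|Y-m\,\mathrm{Id}\|\le4\sqrt{d\ell}$. In particular, $\Sigma/d$ and $Y/m$ are both within $1/\ell$ of the identity.

### 6.2 Two Densities

The Wishart density with $j$ degrees of freedom is [12]

$$W_j(S)=\frac{(\det S)^{(j-\ell-1)/2}e^{-\operatorname{tr}S/2}}{2^{j\ell/2}\Gamma_\ell(j/2)},$$

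where $\Gamma_\ell$ is the multivariate gamma function. For $m/2\le j\le d$, Stirling's formula gives

$$\sup W_j\le d^{C\ell^2},\qquad W_j(S)\ge d^{-C\ell^2}e^{-\|S-j\,\mathrm{Id}\|_F^2/j}\quad\text{if }\|S/j-\mathrm{Id}\|\le1/2.\tag{6.3}$$

Condition a $j\times\ell$ Gaussian matrix to have Gram matrix $S$. Its first $i$ rows $Z$ then have density

$$\pi_{j,S}(Z)=\varphi(Z)\frac{W_{j-i}(S-Z^TZ)}{W_j(S)}=\frac{\Gamma_\ell(j/2)\det(\mathrm{Id}-ZS^{-1}Z^T)^{(j-i-\ell-1)/2}}{\pi^{i\ell/2}\,\Gamma_\ell((j-i)/2)\,(\det S)^{i/2}}$$

on the set $Z^TZ\prec S$. Here $\varphi$ is the standard Gaussian density. The ratio of gamma functions lies between $((j-i-\ell-1)/2)^{i\ell/2}$ and $(j/2)^{i\ell/2}$.

Suppose that $j\ge m$, $i\le j/\ell$ and $\|S/j-\mathrm{Id}\|\le1/\ell$. Expanding the logarithm of the determinant to second order gives

$$\pi_{j,S}(Z)\le\varphi(Z)\exp\big(Ci+C\|Z\|_F^2/\ell-\|Z^TZ\|_F^2/(5j)\big).\tag{6.4}$$

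If also $\|Z\|^2\le j/3$, it gives

$$\pi_{j,S}(Z)\ge\varphi(Z)\exp\big(-Ci-C\|Z\|_F^2/\ell-\|Z^TZ\|_F^2/j\big).\tag{6.5}$$

Since $\ell^2\log^4d=o(m)$, the same expansion shows that, uniformly,

$$\pi_{m,m\mathrm{Id}}(Z)=(1+o(1))\varphi(Z)\qquad\text{for }i\le2,\quad\|Z\|_F^2\le C\ell\log^2d.\tag{6.6}$$

### 6.3 Choosing the Support

Form $m$ disjoint groups of $g=\lfloor(n-\ell)/m\rfloor$ columns outside $H$. A *transversal* contains one column from each group.

**Lemma 8** *The number $Q$ of transversals satisfying (6.1) obeys $\mathbf EQ^2=(1+o(1))(\mathbf EQ)^2$.*

**Proof.** Let $p_i$ be the conditional probability of (6.1) given $i$ columns of $I$. We claim that

$$\mathbf Ep_i^2\le e^{Ci}p_0^2,\qquad 0\le i\le m.\tag{6.7}$$

Let $Z$ contain the coordinates of $A_H$ in the Gram–Schmidt basis of the $i$ given columns. By rotational invariance, for $i\le m/2$ the matrix $Z$ has density $\pi_{d,\Sigma}$, and $M_I$ has conditional density

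$$f_i(M)=\frac{W_{d-m}(M)\,W_{m-i}(\Sigma-Z^TZ-M)}{W_{d-i}(\Sigma-Z^TZ)}=f_0(M)\,\frac{\pi_{m,Y}(Z)}{\pi_{d,\Sigma}(Z)} .$$

First let $i\le m/\ell$. On the support of $\pi_{m,Y}$ we have $\|Z\|^2\le2m$, so (6.4) and (6.5) apply. The quartic term from (6.4) outweighs the one from (6.5). Hence

$$\frac{\mathbf Ef_i(M)^2}{f_0(M)^2}=\int\frac{\pi_{m,Y}^2}{\pi_{d,\Sigma}}\le e^{Ci}\int\varphi(Z)e^{C\|Z\|_F^2/\ell}\,dZ\le e^{C'i}.$$

Integrating over the box and using Minkowski's inequality proves (6.7) in this range.

Next let $m/\ell<i\le m/2$. By (6.3), $f_0\ge\exp(-C\ell^2\log^2d)$ on the box. We also have $f_i\le d^{C\ell^2}$ there. To see this, note that $f_i(M)>0$ requires $\Sigma-Z^TZ\succeq M\succeq\mathrm{Id}$. A congruence taking $\Sigma-Z^TZ$ to $(d-i)\mathrm{Id}$ then has Jacobian at most $d^{\ell^2}$, and (6.3) bounds the transformed density. Since $\ell^2\log^2d\le m/\ell<i$, we again obtain (6.7).

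Finally let $i>m/2$. The lower bound on $f_0$ and the volume of the box give $p_0\ge\exp(-C\ell^3\log d)\ge e^{-m}$. So $\mathbf Ep_i^2\le p_0\le e^{2i}p_0^2$.

Two independent uniform transversals share a Binomial$(m,1/g)$ number of columns. By (6.7),

$$\mathbf EQ^2/(\mathbf EQ)^2\le(1+e^C/g)^m.$$

This tends to one, because $n\ge d^2$ implies $m/g\to0$. □

### 6.4 Choosing the Signs

**Lemma 9** *Fix $I$, and condition on $M_I=M$ for some $M$ in the box (6.1). With probability $1-o(1)$, uniformly in $M$, some $\varepsilon$ satisfies (6.2).*

**Proof.** Let $A_I=FR$ be the QR factorization. Under the conditioning, $F^TA_H=OY^{1/2}$, where $O$ is a uniformly random $m\times\ell$ matrix with orthonormal columns. The factor $R$ is independent of $O$ and keeps its original law. We may fix $R$ with all singular values in $[\sqrt d/2,2\sqrt d]$.

Put $c_\varepsilon=R^{-T}\varepsilon$ and $z_\varepsilon=\sqrt m\,O^Tc_\varepsilon/\|c_\varepsilon\|$. Then

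$$A_H^Tu_\varepsilon=\|c_\varepsilon\|\,(Y/m)^{1/2}z_\varepsilon,\qquad\|u_\varepsilon\|^2=\|c_\varepsilon\|^2\asymp m/d .$$

The first condition in (6.2) thus asks that $z_\varepsilon$ lie in a set of volume at least $\eta^\ell$, all of whose points have squared norm at most $C\ell\log^2d$. Call this event $\mathcal E_\varepsilon$. By (6.6), $P(\mathcal E_\varepsilon)\ge\exp(-C\ell^2\log d)$.

Let $\varrho$ be the cosine of the angle between $c_\varepsilon$ and $c_{\varepsilon'}$. If $|\varrho|\le1/2$, then (6.6) compares $(z_\varepsilon,z_{\varepsilon'})$ with a pair of $\varrho$-correlated Gaussian vectors. This gives

$$\frac{P(\mathcal E_\varepsilon\cap\mathcal E_{\varepsilon'})}{P(\mathcal E_\varepsilon)P(\mathcal E_{\varepsilon'})}\le(1+o(1))\exp(C|\varrho|\,\ell\log^2d).$$

For other $\varrho$, the ratio is at most $\exp(C\ell^2\log d)$.

For independent uniform $\varepsilon$ and $\varepsilon'$, Hoeffding's inequality gives $P(|\varrho|>a)\le2e^{-cma^2}$. Since $\ell\log^2d=o(\sqrt m)$, the average of the ratio is at most $1+o(1)$. Chebyshev's inequality, applied to $\sum_\varepsilon1_{\mathcal E_\varepsilon}/P(\mathcal E_\varepsilon)$, shows that some $\mathcal E_\varepsilon$ occurs with probability $1-o(1)$.

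Take the first such $\varepsilon$. It is independent of the columns outside $I\cup H$. The second condition in (6.2) therefore fails with probability at most $2ne^{-cd/m}=o(1)$. □

### 6.5 Proof of Theorem 3

By Lemma 8, $Q/\mathbf EQ\to1$ in probability. By Lemma 9, the expected number of transversals that satisfy (6.1) but have no suitable signs is $o(\mathbf EQ)$. So with probability $1-o(1)$, some pair $(I,\varepsilon)$ satisfies (6.1) and (6.2). We may also assume that all columns have norm at most $2\sqrt d$.

Define $\alpha_0$ on $I\cup H$ by

$$M_I\alpha_{0,H}=\theta(2q-p),\qquad\alpha_{0,I}=L\varepsilon,$$

where $L$ is large. It has at most $m+\ell\le2d/\log^2d$ nonzeros.

For $\lambda\in[1,3]$, consider vectors supported on $I\cup H$ with $x_H=\theta\tilde x/(d-m)$. Choose $x_I$ so that the residual correlations on $I$ equal $\lambda\varepsilon$. The residual is then

$$\lambda u_\varepsilon+P_I^\perp A_H(\alpha_{0,H}-x_H).\tag{6.8}$$

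The gaps between $\lambda$ and the residual correlations on $H$, divided by $\theta$, are

$$\frac{M_I}{d-m}\tilde x+(\lambda-2)q+p+O(\eta/\theta).$$

This is the system of Lemma 7 at $\tau=\lambda-2$, with its data perturbed by $O(d\eta)$ entrywise. The matrix $M_\circ$ is well conditioned, and $\ell d\eta=o((\theta/8)^\ell)$. So each of the $2^\ell$ solutions persists, with the same support and with strict inequalities.

For these solutions, the second term of (6.8) has norm $O(\theta/\sqrt d)$. The correlations on $H$ are therefore positive, and by (6.2) those outside $I\cup H$ are smaller than $\lambda$ in size. For large $L$, the signs of $x_I$ are $\varepsilon$. All optimality conditions hold, and we have found $2^\ell$ distinct segments of the path. □

## 7 Block-Diagonal Matrices

We now prove Corollary 1. Choose $\rho'$ with $\rho<\rho'<\rho_W(\delta)$. We use the following known fact [2, 1]. For a $\lfloor\delta m\rfloor\times m$ Gaussian matrix and large $m$, any fixed vector with at most $\rho'\delta m$ nonzeros is the unique solution of $(P_1)$, except with probability $e^{-cm}$. Constants in this section depend on $\delta$ and $\rho$.

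Split the $n$ columns into blocks with sizes $m\in[L,2L]$, where $L=\lceil C\log n\rceil$. Give each block $\lfloor\delta m\rfloor$ rows. Draw the blocks independently from the Gaussian law, conditioned on the conclusion of Theorem 1.

The problem $(D_\lambda)$ separates over the blocks, so every breakpoint of the path is a breakpoint of some block. Summing the bound of Theorem 1 over the blocks gives the first assertion.

By Chernoff's bound, a block of $\alpha_0$ has more than $\rho'\delta m$ nonzeros with probability at most $e^{-cL}$. The conditioning at most doubles the probability that recovery fails in a block. A union bound gives the second assertion. □

## 8 Conclusions

For a Gaussian matrix, Homotopy takes a subexponential number of steps on all inputs at once. When $d^2\le n\le d^{O(1)}$, the worst input takes $\exp(d^{1/3+o(1)})$ steps, and it can be chosen sparse enough for exact recovery. A dense Gaussian matrix of this shape therefore admits no polynomial bound that holds for every input. With blocks of logarithmic size, the same upper bound yields a nearly linear number of steps, with no loss in the phase transition for random supports.

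Several questions remain. We have not proved the lower bound when $n$ is proportional to $d$, and the logarithmic factors in the exponent are not matched. Our proofs also rely on small-ball estimates at exponentially fine scales, so they do not cover the partial Fourier and Hadamard ensembles studied in [4].

## References

[1] D. Amelunxen, M. Lotz, M. B. McCoy, and J. A. Tropp. Living on the edge: phase transitions in convex programs with random data. *Information and Inference*, 3(3):224–294, 2014.

[2] D. L. Donoho. High-dimensional centrally symmetric polytopes with neighborliness proportional to dimension. *Discrete and Computational Geometry*, 35(4):617–652, 2006.

[3] D. L. Donoho and X. Huo. Uncertainty principles and ideal atomic decomposition. *IEEE Trans. Info. Theory*, 47(7):2845–2862, 2001.

[4] D. L. Donoho and Y. Tsaig. Fast solution of $\ell_1$-norm minimization problems when the solution may be sparse. Preprint, 2006; *IEEE Trans. Info. Theory*, 54(11):4789–4812, 2008.

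[5] B. Efron, T. Hastie, I. M. Johnstone, and R. Tibshirani. Least angle regression. *The Annals of Statistics*, 32(2):407–499, 2004.

[6] S. Foucart and H. Rauhut. *A Mathematical Introduction to Compressive Sensing*. Birkhäuser, 2013.

[7] G. Kalai. A subexponential randomized simplex algorithm. In *Proc. 24th ACM Symposium on Theory of Computing*, pages 475–482, 1992.

[8] Y. Li and Y. Singer. The well tempered Lasso. arXiv:1806.03190, 2018.

[9] G. S. Lueker. Exponentially small bounds on the expected optimum of the partition and subset sum problems. *Random Structures and Algorithms*, 12(1):51–62, 1998.

[10] J. Mairal and B. Yu. Complexity analysis of the Lasso regularization path. arXiv:1205.0079, 2012.

[11] J. Matoušek, M. Sharir, and E. Welzl. A subexponential bound for linear programming. *Algorithmica*, 16:498–516, 1996.

[12] R. J. Muirhead. *Aspects of Multivariate Statistical Theory*. Wiley, 1982.

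[13] M. R. Osborne, B. Presnell, and B. A. Turlach. A new approach to variable selection in least squares problems. *IMA J. Numerical Analysis*, 20:389–403, 2000.

[14] D. Sharma. Computational complexity of data-driven configuration for integer programming, clustering, and learning algorithms. arXiv:2611.41887, 2026.

[15] É. Tardos. A strongly polynomial algorithm to solve combinatorial linear programs. *Operations Research*, 34(2):250–256, 1986.

[16] R. J. Tibshirani. The lasso problem and uniqueness. *Electronic Journal of Statistics*, 7:1456–1490, 2013.
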